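\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\GM}{\mathsf{G}}
\newcommand{\HM}{\mathsf{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[Flatness of the stability plot]{When does the Parameter Stability Plot Look Flat?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized Pareto model for threshold excesses is customarily accepted once the maximum likelihood estimate of its shape settles at some value $\xi>-1$. Can any other kind of tail make the estimate settle? For $\xi\ne0$ the answer is no. With no assumption on the distribution, convergence of the estimator along one nondecreasing intermediate sequence is equivalent to the domain of attraction condition. Moreover, for every data set, the oscillation of the estimates over thresholds bounds the Kolmogorov distance between the data and the fit. For $\xi=0$ the answer is yes: the estimator can converge along every intermediate sequence for a distribution in no domain of attraction. We identify all distributions for which shape $0$ solves the likelihood equations asymptotically.
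\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The standard way to analyze the tail of a data set is to fit, by maximum likelihood (ML), a generalized Pareto distribution (GPD)
\begin{equation}\label{eq:GPD}
G_{\xi,\beta}(y)=1-(1+\xi y/\beta)_+^{-1/\xi},\qquad y\ge0,
\end{equation}
to the excesses over a high threshold. Here $\beta>0$, and $G_{0,\beta}$ is the exponential distribution with mean $\beta$. If $X_{(1)}\ge\dots\ge X_{(n)}$ are the order statistics of an iid sample from $F$, the excesses are $X_{(i)}-X_{(k+1)}$, $1\le i\le k$. The procedure is justified when $F\in MDA(\xi)$, the maximal domain of attraction with index $\xi$.

Two plots, both associated with Davison and Smith \cite{DS}, are used to support this assumption. The mean excess (ME) plot should be linear. The \emph{parameter stability plot}, which shows the ML estimate of $\xi$ as the threshold varies, should be flat. Such a check is informative only if distributions outside the domains of attraction fail it. Ghosh and Resnick \cite{GR11} raised this point for the ME plot and proved partial converses. We take up their question for the likelihood fit itself, which is what the analyst goes on to use. In their recent review, Belzile and Davison \cite[\S3.2]{BD} caution that stability plots ``provide no assurance that the model fits adequately.''

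The answer depends on whether $\xi=0$. For $\xi>-1$, $\xi\neq0$, we show that the ML estimator converges to $\xi$ if and only if $F\in MDA(\xi)$ (Theorem \ref{thm:main}). One nondecreasing sequence $k_n$ and any choice of solutions of the likelihood equations suffice, and nothing is assumed about $F$. The reason is not probabilistic. For arbitrary data, if $\xi_j$ is the estimate from the top $j$ excesses, the Kolmogorov distance between the top $k$ excesses and their fitted GPD is at most
\[
\frac Ck\Big(1+\max_{j\le k}\,j\,|\xi_j-\xi_k|\Big),
\]
where $C$ depends only on $\xi_k\ne0$ (Theorem \ref{thm:ineq}).

For $\xi=0$ both statements are false. The Gumbel domain is characterized by the coefficient of variation of the excesses tending to $1$ \cite{dH}. The likelihood equations force only the upper half of this limit, together with an unboundedness condition (Theorem \ref{thm:gumbel}). As a result the stability plot can be flat at $0$ while the ME plot is curved.

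\subsection{Background}
For extreme value theory we refer to \cite{dHF}. The closest earlier results are these.
\begin{itemize}
\item Zhou \cite{Z09} proved that the likelihood equations have a consistent solution when $F\in MDA(\xi)$, $\xi>-1$. Consistency fails for $\xi<-1$ \cite{Z10}. For asymptotic normality see \cite{Smith,DFH,Z10}. All of this work assumes a domain of attraction.
\item Mason \cite{Mason} proved that convergence of Hill's estimator to a positive constant characterizes the Fr\'echet domain; see also \cite[Theorem 3.2.4]{dHF}. Lo \cite{Lo} characterized the union of the three domains by the joint convergence of nine statistics.
\item Ghosh and Resnick \cite{GR11} proved converses to their limit theorems \cite{GR10} for the ME plot. They assume convergence for all intermediate sequences, and also a moment of order $1+\epsilon$ when $\xi>0$, normalization by a nonrandom endpoint when $\xi<0$, and a nonrandom slowly varying normalization when $\xi=0$.
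\end{itemize}
The statistics in these converses are explicit, and the proofs end in theorems of Karamata or de Haan. The ML estimator is implicit, and it contains a second parameter, re-estimated at every threshold, about which the hypothesis says nothing. The main task is to show that this parameter cannot drift. We do so with the identity \eqref{eq:dt}. It is in the spirit of Khmaladze's innovation approach \cite{Kh} and of Wadsworth's \cite{W} observation that, under the model, the increments of the stability plot behave like white noise.

\subsection{Miscellany}
A sequence $k=k_n$ is \emph{intermediate} if $k_n\to\infty$ and $k_n/n\to0$. The letter $T$ denotes a standard exponential variable. For a nondecreasing function $V$ we put
\[
Y_t=V(t+T)-V(t).
\]
To a distribution $F$ we attach $V(t)=F^{\leftarrow}(1-e^{-t})$. Then $F\in MDA(\xi)$ if and only if, for some $a(t)>0$,
\begin{equation}\label{eq:MDA}
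\lim_{t\to\infty}\frac{V(t+r)-V(t)}{a(t)}=\frac{e^{\xi r}-1}{\xi},\qquad r\ge0,
\end{equation}
the limit being $r$ when $\xi=0$. In that case the convergence is locally uniform, the ratio is at most $Ce^{Cr}$ for large $t$, and for $\xi<0$ the convergence also holds at $r=\infty$ \cite[Chapter 1 and Appendix B]{dHF}.

We identify a finite list of numbers with a random variable uniformly distributed on it, so $E$ and $P$ may denote sample averages. Probabilities concerning the sample $X_1,\dots,X_n$ are written $\PP$. The positive constants $c,C$ may change from line to line.

Let $g_{\gamma,\beta}$ be the density of $G_{\gamma,\beta}$, where $\gamma>-1$. For $z\ge0$ with $1+\gamma z>0$ set
\[
\varphi_i(z)=\int_0^z\frac{r^i\,dr}{(1+\gamma r)^2},\qquad i=0,1.
\]
At $z=y/\beta$ the scores are $\beta\,\partial_\beta\log g=(1+\gamma)\varphi_0-1$ and $\partial_\gamma\log g=\varphi_1-\varphi_0$. So we call $(\gamma,\beta)$ a \emph{solution} for $Y\ge0$ if $1+\gamma Y/\beta>0$ almost surely and
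\begin{equation}\label{eq:lik}
E\varphi_0(Y/\beta)=\frac1{1+\gamma},\qquad E\varphi_1(Y/\beta)=\frac1{1+\gamma}.
\end{equation}
We call it a \emph{$(\xi,\epsilon)$-solution} if $1+\gamma Y/\beta>0$ almost surely, $|\gamma-\xi|<\epsilon$, and both equations hold with error less than $\epsilon$. Note that
\begin{equation}\label{eq:phi}
(1+\gamma z)^{-1}=1-\gamma\varphi_0(z),\qquad \log(1+\gamma z)=\gamma\varphi_0(z)+\gamma^2\varphi_1(z).
\end{equation}
For $\gamma\ne0$ and $R=1+\gamma Y/\beta$, this turns \eqref{eq:lik} into the familiar form $E\log R=\gamma$, $ER^{-1}=1/(1+\gamma)$; see \cite{Grim}.

\section{What if the plot is flat?}\label{sec:flat}

This section is deterministic. We first check that $\beta$ has the size of a typical excess.

\begin{lemma}\label{lem:scale}
Let $\xi>-1$. There are $c,\epsilon_0>0$ and a function $\omega$ with $\omega(z)\to0$ as $z\to\infty$, depending only on $\xi$, such that every $(\xi,\epsilon_0)$-solution for any $Y$ satisfies
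\[
P[Y>c\beta]\ge c,\qquad P[Y>z\beta]\le\omega(z).
\]
\end{lemma}

\begin{proof}
Put $Z=Y/\beta$. For every $z_0>0$,
\begin{equation}\label{eq:trunc}
\varphi_0(Z\wedge z_0)\le\varphi_0(Z)\le\varphi_0(Z\wedge z_0)+\varphi_1(Z)/z_0 .
\end{equation}
Fix $z_0>1$ with $1+\xi z_0>0$. For small $\epsilon_0$ we get
\[
C\,E(Z\wedge z_0)\ge E\varphi_0(Z\wedge z_0)\ge\frac{1-1/z_0}{1+\gamma}-2\epsilon_0\ge c,
\]
which gives the first bound. The second is Markov's inequality, since $\varphi_1(z)\ge\int_0^z r(1+(|\xi|+1)r)^{-2}dr$ and this integral tends to infinity with $z$.
\end{proof}

\subsection{Following the pole}
Fix $\xi>-1$, $\xi\ne0$, and put
\[
d=\xi-\log(1+\xi)>0 .
\]
All constants in this section are locally uniform in $\xi$. Let $V$ be nondecreasing. When $\xi>0$, a point $p$ is \emph{admissible} at $t$ if $p<V(t)$ and $E\log(V(t+T)-p)<\infty$. When $\xi<0$, it is admissible if $p\ge V(\infty)$ and $E(p-V(t+T))^{-1}<\infty$. It is then admissible at all later times. Consider the geometric and harmonic means
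\[
\GM(t,p)=\exp E\log|V(t+T)-p|,\qquad \HM(t,p)=1\big/E|V(t+T)-p|^{-1},
\]
and define, all as functions of $(t,p)$,
\[
s=|V(t)-p|,\qquad R=\frac{|V(t+T)-p|}{s},\qquad A=\log\frac{\GM}{s},\qquad D=\log\frac{\GM}{\HM}.
\]
If $(\gamma,\beta)$ is a solution for $Y_t$ and $\gamma$ has the sign of $\xi$, then its \emph{pole} $p=V(t)-\beta/\gamma$ is admissible, $R=1+\gamma Y_t/\beta$, and
\begin{equation}\label{eq:AD}
A=\gamma,\qquad D=\gamma-\log(1+\gamma).
\end{equation}

We have
\begin{equation}\label{eq:int}
\log\GM(t,p)=\int_t^\infty e^{t-r}\log s(r,p)\,dr,\qquad \frac1{\HM(t,p)}=\int_t^\infty\frac{e^{t-r}}{s(r,p)}\,dr .
\end{equation}
So for fixed $p$ both means are locally absolutely continuous in $t$, and almost everywhere
\begin{equation}\label{eq:dt}
\partial_t\log\GM=A,\qquad \partial_tD=1+A-e^{A-D}.
\end{equation}
By \eqref{eq:AD}, \emph{the right side of the second identity vanishes at every solution of the likelihood equations}. Thus $D$, and with it the estimated shape, can change only through a motion of the pole.

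In the other direction, a motion of the pole must change $D$. Let $W=\HM/|V(t+T)-p|$, so that $EW=1$ and $D=E[W-1-\log W]$. For fixed $t$, use $s$ as the coordinate of $p$. Differentiating under the expectation gives, for $p\ne V(\infty)$,
\begin{equation}\label{eq:ds}
\partial_s\GM=e^{D},\qquad \partial_sD=-\Var (W)/\HM .
\end{equation}

We now make these two facts quantitative. Let $\pi(t)$ be the admissible point nearest to $V(t)$ at which $D(t,\cdot)\le d$, if there is one. Then
\begin{equation}\label{eq:slack}
D(t,\pi(t))=d,\quad\text{unless $\xi<0$ and $\pi(t)=V(\infty)$.}
\end{equation}
The approximate version of this property is
\begin{equation}\label{eq:level}
\begin{gathered}
D\le d+\delta,\quad\text{and}\\
\text{either}\quad D\ge d-\delta,\quad\text{or}\quad \xi<0\ \text{ and }\ p-V(\infty)\le\delta s .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:pole}
For $K\ge1$ there are $\delta_0,C>0$ with the following property. Suppose that $p$ is admissible at $t$, that $|A|\le K$, and that \eqref{eq:level} holds with $0\le\delta\le\delta_0$. If $\xi>0$, suppose also that $\Var(1/R)\ge1/K$. Then $\pi(t)$ exists and
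\[
|\pi(t)-p|+|\GM(t,\pi(t))-\GM(t,p)|\le C\delta\, s(t,p).
\]
\end{lemma}

\begin{proof}
Write $s_0=s(t,p)$. Let $\xi>0$ and $|q-p|\le\eta s_0$ with $\eta\le1/2$. The variable $s_0/(V(t+T)-q)$ differs from $1/R$ by at most $2\eta$, so its variance is at least $1/(2K)$ if $\eta=\eta(K)$ is small. Also $\HM(t,q)\ge s_0/2$. By \eqref{eq:ds}, $-\partial_sD\ge1/(4Ks_0)$ at all such $q$. Hence $D$ crosses the level $d$ within distance $4K\delta s_0$ of $p$.

Let $\xi<0$. Then $W\ge\HM/s$. Since
\begin{equation}\label{eq:elem}
w-1-\log w\le(w-1)^2/w,\qquad w>0,
\end{equation}
we get $D\le(s/\HM)\Var (W)$. By \eqref{eq:ds}, the product $sD$ is nonincreasing in $s$. Put $\pi=\inf\{q>V(\infty):D(t,q)\le d\}$. If $|D(t,p)-d|\le\delta$, this monotonicity gives $|\pi-p|\le\delta s_0/d$. Otherwise $V(\infty)\le\pi\le p\le V(\infty)+\delta s_0$.

For either sign of $\xi$, we have $D\le d+\delta$ between the two points, and \eqref{eq:ds} bounds the change in $\GM$. Since $\GM(t,p)\ge e^{-K}s_0$, both $\GM$ and $\HM=\GM e^{-D}$ stay bounded away from zero there. By monotone convergence $\pi$ is admissible even if it equals $V(\infty)$.
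\end{proof}

Fix $B\ge1$. Call $t$ \emph{$\epsilon$-good} if some admissible $p$ satisfies $|A-\xi|\le\epsilon$, satisfies \eqref{eq:level} with $\delta=\epsilon$, and, when $\xi>0$, satisfies
\begin{equation}\label{eq:tail}
E[\log R;\,R>B]\le d/4 .
\end{equation}

\begin{proposition}\label{prop:step}
There is $\epsilon_1>0$ such that the following holds for $\epsilon\le\epsilon_1$, with $\epsilon_1$ and the implied constants depending only on $\xi$ and $B$. If $t$ is $\epsilon$-good, then $\pi(t)$ exists, and $S(t):=e^{-\xi}\GM(t,\pi(t))$ satisfies
\begin{equation}\label{eq:V}
V(t)=\pi(t)+\operatorname{sgn}(\xi)\,S(t)\,(1+O(\epsilon)).
\end{equation}
If $t'=t+h$ is also $\epsilon$-good and $0<h\le\epsilon$, then
\begin{equation}\label{eq:step}
\pi(t')-\pi(t)=O(\epsilon h)\,S(t),\qquad \log\frac{S(t')}{S(t)}=\xi h+O(\epsilon h).
\end{equation}
\end{proposition}

\begin{proof}
Take $p$ as in the definition of goodness. If $\xi>0$, then $W\ge1/R$. Using \eqref{eq:elem} on $\{W\ge1/B\}$ and $W-1-\log W\le\log R$ on its complement, we obtain
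\[
d/2\le D\le B\Var(W)+d/4 .
\]
Since $1/R=We^{D-A}$, it follows that $\Var(1/R)\ge c$. So for either sign of $\xi$, Lemma \ref{lem:pole} applies and gives \eqref{eq:V}.

From now on let $p=\pi(t)$ and $S=S(t)$. We claim that $s(r,p)/S$ is bounded above and away from zero for $r\in[t,t']$. At $r=t$ this is \eqref{eq:V}, and $s(\cdot,p)$ is monotone. At $r=t'$ the remaining bound follows from
\[
e^{-h}\log\frac{s(t',p)}{s(t,p)}\le A(t,p)\quad(\xi>0),\qquad
\frac{e^{-h}}{s(t',p)}\le\frac1{\HM(t,p)}\le\frac{e^{d-\xi}}{S}\quad(\xi<0).
\]
By \eqref{eq:int}, $\log\GM(\cdot,p)$ and $D(\cdot,p)$ therefore vary by at most $C_1h$ on $[t,t']$, and $A(\cdot,p)$ is bounded there. By \eqref{eq:slack}, condition \eqref{eq:level} holds at $(t',p)$ with $\delta=C_1h$.

When $\xi>0$, the variance bound also persists at $(t',p)$. Indeed, moving the pole to $\pi(t)$ changed $1/R\in(0,1]$ by $O(\epsilon)$, the laws of $t+T$ and $t'+T$ are within $h$ in total variation, and $s(t',p)\ge s(t,p)$.

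Lemma \ref{lem:pole} now gives $\pi(t')=p+O(h)S$ and $S(t')=S(1+O(h))$. Then \eqref{eq:V} at $t$ and at $t'$, with monotonicity, yields $s(r,p)=S(1+O(\epsilon))$. Hence
\[
A(r,p)=\xi+O(\epsilon),\qquad t\le r\le t'.
\]
The first identity in \eqref{eq:dt} gives $\log\GM(t',p)-\log\GM(t,p)=\xi h+O(\epsilon h)$.

If $D(t,p)\ge d-C_1h$, then $D(\cdot,p)=d+O(\epsilon)$ on $[t,t']$. As $1+\xi-e^{\xi-d}=0$, the second identity in \eqref{eq:dt} gives $D(t',p)=D(t,p)+O(\epsilon h)$. If $D(t,p)<d-C_1h$, then $p=V(\infty)$ and $D(t',p)\le d$. In both cases, by \eqref{eq:slack}, condition \eqref{eq:level} holds at $(t',p)$ with the smaller value $\delta=O(\epsilon h)$. A second application of Lemma \ref{lem:pole} at $(t',p)$ proves \eqref{eq:step}.
\end{proof}

\subsection{An inequality for every data set}
Let $x_1\ge\dots\ge x_{k+1}$ be real numbers. For $j\le k$ consider the excesses $x_i-x_{j+1}$, $i\le j$. If \eqref{eq:lik} has solutions for them, choose any one, $(\xi_j,\beta_j)$. Suppose this is possible for $j=k$. Put $\delta_j=\min(1,|\xi_j-\xi_k|)$, and $\delta_j=1$ if there is no solution at $j$.

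\begin{theorem}\label{thm:ineq}
For each compact $J\subset(-1,0)\cup(0,\infty)$ there is a constant $C_J$ such that, whenever $\xi_k\in J$,
\begin{equation}\label{eq:ineq}
\sup_{y\ge0}\Big|\frac1k\sum_{i=1}^kI_{[x_i-x_{k+1}\le y]}-G_{\xi_k,\beta_k}(y)\Big|\le\frac{C_J}{k}\Big(1+\max_{j\le k}j\delta_j\Big).
\end{equation}
\end{theorem}

For example, if $|\xi_j-\xi_k|\le z/\sqrt j$ for $\sqrt k\le j\le k$, with $z\ge1$, the distance is at most $2C_Jz/\sqrt k$. Since no model for the data is involved, the observations may be dependent and $k$ may be chosen after looking at the plot.

\begin{proof}
Put $\xi=\xi_k$ and $\Delta=1+\max_j j\delta_j$. Let $K$ be a large constant depending only on $J$. We may assume $k\ge K\Delta$. Define
\[
V(t)=x_{\lfloor ke^{-t}\rfloor+1}\quad(t\ge0),\qquad t_j=\log(k/j).
\]
Then $V(t_j)=x_{j+1}$, and $Y_{t_j}$ is uniform on the top $j$ excesses. For $j\ge\Delta$ a solution exists and $|\xi_j-\xi|\le\Delta/j$.

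We claim that $t_j$ is $O(\Delta/j)$-good for $j\ge K\Delta$. By \eqref{eq:AD}, only \eqref{eq:tail} needs proof, so let $\xi>0$. For $0\le l\le L$ put $j_l=\lfloor j/2^l\rfloor$, $u_l=x_{j_l+1}$ and $b_l=\beta_{j_l}$. If $K$ is large compared with $2^L$, all the $\xi_{j_l}$ are within $\min(\epsilon_0,\xi)/2$ of $\xi$. By the first bound of Lemma \ref{lem:scale}, a fraction at least $c/3$ of the excesses over $u_l$ exceed $u_{l+1}-u_l+cb_{l+1}$. By the second bound, this quantity is at most $Cb_l$. Hence $u_L-u_0+b_L\le C^Lb_0$, with $C$ independent of $L$.

After enlarging $C$, the numbers $R_i=1+\xi_j(x_i-u_0)/b_0$ therefore satisfy
\[
R_i\le C^L\quad(j_L<i\le j),\qquad R_i\le C^L\Big(1+\xi_{j_L}\frac{x_i-u_L}{b_L}\Big)\quad(i\le j_L).
\]
With $B=C^L$, the likelihood equations at $j_L$ give
\[
E[\log R;\,R>B]\le2^{-L}(L\log C+2\xi).
\]
Fix $L$ so that this is at most $d/4$, and then fix $K$. This proves the claim.

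Write $\pi_j=\pi(t_j)$ and $S_j=S(t_j)$. Apply \eqref{eq:step} to $t_{i+1}<t_i$, with $h\le1/i$ and $\epsilon=C\Delta/i$, and sum over $j\le i<k$. For $j\ge K\Delta$ we get $S_j=S_k(k/j)^\xi(1+O(\Delta/j))$ and then, because $\xi>-1$,
\[
|\pi_j-\pi_k|\le C\Delta S_kk^\xi\sum_{i\ge j}i^{-2-\xi}\le C\frac\Delta jS_k\Big(\frac kj\Big)^\xi .
\]
By \eqref{eq:AD} and Lemma \ref{lem:pole} with $\delta=0$, we have $\pi_k=x_{k+1}-\beta_k/\xi$ and $S_k=\beta_k/|\xi|$. So \eqref{eq:V} gives
\[
1+\xi\,\frac{x_{j+1}-x_{k+1}}{\beta_k}=\frac{|x_{j+1}-\pi_k|}{S_k}=\Big(\frac kj\Big)^\xi\big(1+O(\Delta/j)\big).
\]
Raising this to the power $-1/\xi$ yields
\[
1-G_{\xi,\beta_k}(x_{j+1}-x_{k+1})=j/k+O(\Delta/k),\qquad K\Delta\le j\le k .
\]
By monotonicity the same estimate holds for $0\le j<K\Delta$, and \eqref{eq:ineq} follows.
\end{proof}

\section{What if the estimator converges?}\label{sec:conv}

Convergence along one sequence $k_n$ gives only one point of the plot from each sample, so Theorem \ref{thm:ineq} does not apply. We will transfer the information to $V(t)=F^\leftarrow(1-e^{-t})$ and use Proposition \ref{prop:step} there.

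Write $X_i=V(T_i)$ with $T_i$ iid standard exponential, and let $k$ be intermediate. Put $\tau_n=T_{(k+1)}$, and let $\hat T_n$ be uniform on the numbers $T_{(i)}-\tau_n$, $i\le k$. The sample excesses are then
\[
\hat Y_n=V(\tau_n+\hat T_n)-V(\tau_n).
\]
By R\'enyi's representation, $\tau_n=\log(n/k)+O_{\PP}(k^{-1/2})$, and the law of $\hat T_n$ is distributed as the empirical law of $k$ iid copies of $T$. So, in probability,
\begin{equation}\label{eq:typical}
\tau_n-\log\frac n{k_n}\to0,\qquad \hat T_n\Rightarrow T,\qquad Ee^{\alpha\hat T_n}\to Ee^{\alpha T}\quad(\alpha\in\mathbb Q,\ \alpha<1).
\end{equation}

Choose one outcome for each $n$, or for each $n$ in a subsequence, and call the resulting deterministic sequence \emph{typical} if \eqref{eq:typical} holds along it. The countably many conditions in \eqref{eq:typical} amount to convergence in a metric. Hence a typical sequence can be chosen from any events whose probabilities stay away from zero. Applying this to complements, events have probability tending to one if every typical sequence has a subsequence lying in them. Along a typical sequence, truncation and integration by parts show that
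\begin{equation}\label{eq:transfer}
Ef_n(\hat T_n)-Ef_n(T)\to0
\end{equation}
for all monotone $f_n$ with $|f_n(r)|\le Ce^{\alpha r}$, where $\alpha<1$.

Let $\Omega_n(\xi,\epsilon)$ be the event that $\hat Y_n$ has a $(\xi,\epsilon)$-solution. Our converse needs only that, for one intermediate sequence,
\begin{equation}\label{eq:hyp}
\liminf_{n\to\infty}\frac{k_{n+1}}{k_n}\ge1\qquad\text{and}\qquad\liminf_{n\to\infty}\PP[\Omega_n(\xi,\epsilon)]>0\quad\text{for all }\epsilon>0 .
\end{equation}
Under \eqref{eq:hyp}, a diagonal argument provides a typical sequence with $(\xi,\epsilon_n)$-solutions $(\gamma_n,\beta_n)$ for all large $n$, where $\epsilon_n\to0$. Along it $\tau_n\to\infty$ and $\limsup(\tau_{n+1}-\tau_n)\le0$, so the gaps in the set $\{\tau_n\}$ tend to zero. The next lemma takes the place of a moment assumption.

\begin{lemma}\label{lem:growth}
Let $\xi>-1$, assume \eqref{eq:hyp}, and take such a sequence. There are $C,\alpha>0$ such that, for all large $n$ and all $r\ge0$,
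\begin{equation}\label{eq:growth}
V(\tau_n+r)-V(\tau_n)\le C\beta_ne^{\alpha r}.
\end{equation}
If $\xi=0$, one can take $\alpha<1/2$. If $\xi<0$, then also $V(\infty)-V(\tau_n+r)\le C\beta_ne^{-cr}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:scale} and \eqref{eq:transfer}, there is an integer $L_0$ such that, for large $n$,
\begin{equation}\label{eq:two}
V(\tau_n+L_0)-V(\tau_n)\ge c\beta_n,\qquad V(\tau_n+L_0+2)-V(\tau_n)\le C\beta_n .
\end{equation}
Given a large $n$, choose $n_0=n,n_1,n_2,\dots$ with $\sigma_i:=\tau_{n_i}\in[\tau_n+i,\tau_n+i+1)$, and put $b_i=\beta_{n_i}$. Note that $\min_in_i\to\infty$ with $n$. By \eqref{eq:two},
\begin{equation}\label{eq:chain}
V(\sigma_{i+1})-V(\sigma_i)+cb_{i+1}\le Cb_i,
\end{equation}
and iteration gives \eqref{eq:growth}.

Put $w_i=b_i$ if $\xi<0$, and $w_i=e^{-i}b_i^2$ if $\xi=0$. We claim there is $C_2>1$ such that, for each $N$ and all sufficiently large $n$,
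\begin{equation}\label{eq:sum}
\sum_{i=j}^{j+N}w_i\le C_2w_j,\qquad j\ge0 .
\end{equation}
Let $L=N+L_0+2$.

Suppose $\xi<0$. Since $\hat Y_n<\beta_n/|\gamma_n|$ and $\max\hat T_n\to\infty$, eventually $V(\sigma_j+L)-V(\sigma_j)\le2b_j/|\xi|$ for all $j$. The intervals $[\sigma_i,\sigma_i+L_0]$, $j\le i\le j+N$, lie in $[\sigma_j,\sigma_j+L]$ and have bounded overlap. On the $i$th of them $V$ increases by at least $cb_i$. This gives \eqref{eq:sum}.

Suppose $\xi=0$. As $\gamma_n\to0$, we have $\varphi_1(z)\to z^2/2$ locally uniformly. So $\limsup E(z_0\wedge\hat Y_n/\beta_n)^2\le2$ for each $z_0$. By \eqref{eq:transfer} and \eqref{eq:growth}, eventually $E[Y_{\sigma_j}^2;\,T\le L]\le3b_j^2$ for all $j$. But $Y_{\sigma_j}\ge cb_i$ when $i\ge j$ and $T-(i-j+L_0+1)\in[0,1)$. This again gives \eqref{eq:sum}.

By \eqref{eq:sum}, the sums $U_l=\sum_{i=l}^{j+N}w_i$ satisfy $U_{l+1}\le(1-1/C_2)U_l$ for $j\le l<j+N$. Hence $w_{j+N}\le C_2(1-1/C_2)^Nw_j\le w_j/2$ for a suitable fixed $N$. Thus $w_i\le C2^{-i/N}w_0$. Summing \eqref{eq:chain} proves both remaining assertions.
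\end{proof}

The GPD likelihood is unbounded when the shape is unrestricted. So we fix a compact interval $I\subset(-1,\infty)$ and define the \emph{ML estimator} $\hat\xi_n$ as the first coordinate of any maximizer of $E\log g_{\gamma,\beta}(\hat Y_n)$ over $I\times(0,\infty)$. An interior maximizer is a solution of \eqref{eq:lik}. For the direct statements we use Wald's classical argument; compare Dombry \cite{Dom} for block maxima.

\begin{lemma}\label{lem:wald}
Let $\xi$ be interior to $I$. Let $Z_n\ge0$ take finitely many values, with $Z_n\Rightarrow Z$ and $\log(1+Z_n)$ uniformly integrable. Assume one of the following.
\begin{enumerate}[\rm(a)]
\item $\xi\ne0$, $Z\sim G_{\xi,1}$, and $\limsup\max Z_n\le-1/\xi$ if $\xi<0$.
\item $\xi=0$ and $Z=f(T)$, where $f\ge0$ is concave and unbounded and $EZ=1$.
\end{enumerate}
Then for large $n$ the function $\ell_n(\gamma,\beta)=E\log g_{\gamma,\beta}(Z_n)$ attains its maximum on $I\times(0,\infty)$, and all maximizers converge to $(\xi,1)$.
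\end{lemma}

\begin{proof}
The function $\ell(\gamma,\beta)=E\log g_{\gamma,\beta}(Z)$ has the unique maximizer $(\xi,1)$. In case (a) this is the information inequality. In case (b), $\ell=-\infty$ for $\gamma<0$, because $Z$ is unbounded. Also $f(r)-r$ changes sign at most once, from $+$ to $-$. By the cut criterion \cite{KN},
\begin{equation}\label{eq:cx}
E\psi(f(T))\le E\psi(T)\quad\text{for convex }\psi .
\end{equation}
For $\gamma\ge0$ the function $\log g_{\gamma,\beta}$ is convex. So $\ell(\gamma,\beta)\le E\log g_{\gamma,\beta}(T)<-1=\ell(0,1)$ unless $(\gamma,\beta)=(0,1)$.

For $\gamma$ slightly larger than $\xi$, the hypotheses give $\ell_n(\gamma,1)\to\ell(\gamma,1)$. Since $\gamma^{-1}\log(1+\gamma Z)$ is monotone in $\gamma$, we have $\ell(\gamma,1)\to\ell(\xi,1)$ as $\gamma\downarrow\xi$. Hence $\liminf\sup\ell_n\ge\ell(\xi,1)$.

For a small $c>0$ and all $\gamma\in I$,
\[
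g_{\gamma,\beta}(y)\le\beta^{-1}(1+cy/\beta)^{-1-c}.
\]
This is clear for $\gamma\ge c$. For $\gamma<c$, use $\beta g_{\gamma,\beta}=(1-G_{\gamma,\beta})^{1+\gamma}\le(1-G_{c,\beta})^{1+\min I}$. Since $P[Z=0]=0$, it follows that $\ell_n\to-\infty$ as $\beta\to0$ or $\beta\to\infty$, uniformly in $\gamma$ and in large $n$. So we may confine $\beta$ to a compact set. There $\log g_{\gamma,\beta}(y)$ is bounded above and jointly upper semicontinuous. Thus maximizers exist, and by the portmanteau theorem each of their limit points $\theta$ has $\ell(\theta)\ge\ell(\xi,1)$.
\end{proof}

\subsection{Fr\'echet and Weibull cases}

\begin{theorem}\label{thm:main}
Let $F$ be any distribution, and let $\xi\ne0$ be an interior point of the compact interval $I\subset(-1,\infty)$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $F\in MDA(\xi)$.
\item For every intermediate sequence, $\hat\xi_n$ exists with probability tending to one and converges in probability to $\xi$.
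\item Condition \eqref{eq:hyp} holds for some intermediate sequence.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is a version of Zhou's theorem \cite{Z09}; the new part is (iii)$\Rightarrow$(i). Condition (iii) holds as soon as, along one nondecreasing intermediate sequence, the shapes of some solutions of \eqref{eq:lik} converge in distribution to a law whose support contains $\xi$. So the limit need not be assumed constant.

\begin{proof}
If (i) holds, then by \eqref{eq:MDA} and the facts following it, Lemma \ref{lem:wald}(a) applies to $\hat Y_n/a(\tau_n)$ along every typical sequence. This gives (ii). Clearly (ii) implies (iii).

Assume (iii), and take the sequence of Lemma \ref{lem:growth}. We show that for each $\epsilon>0$ the time $\tau_n$ is $\epsilon$-good for all large $n$. Put
\[
s_n=\frac{\beta_n}{|\gamma_n|},\quad p_n=V(\tau_n)-\frac{\beta_n}{\gamma_n},\quad \hat R_n=1+\frac{\gamma_n\hat Y_n}{\beta_n},\quad R_n=1+\frac{\gamma_nY_{\tau_n}}{\beta_n}.
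\]
By \eqref{eq:phi},
\begin{equation}\label{eq:hat}
E\log\hat R_n\to\xi,\qquad E\hat R_n^{-1}\to1/(1+\xi).
\end{equation}

Suppose $\xi>0$. By \eqref{eq:growth}, $0\le\log R_n\le C(1+T)$. So $p_n$ is admissible, and \eqref{eq:tail} holds with a fixed $B$. By \eqref{eq:transfer}, the limits \eqref{eq:hat} hold for $R_n$ too. Thus $A(\tau_n,p_n)\to\xi$ and $D(\tau_n,p_n)\to d$, as required.

Suppose $\xi<0$. Now $p_n$ may lie below $V(\infty)$, and a few top observations may carry a fixed share of $E\hat R_n^{-1}$. This is the reason for the second alternative in \eqref{eq:level}. Put $\eta_n=(p_n-V(\infty))/s_n$, so that $R_n$ and $\hat R_n$ take values in $[\eta_n,1]$. Since $p_n>V(\tau_n+\max\hat T_n)$, Lemma \ref{lem:growth} gives $\liminf\eta_n\ge0$.

Fix a small $\eta>0$ and let $p=p_n+\eta^2s_n$. For large $n$,
\[
\frac{p-V(\tau_n+T)}{s_n}=R_n+\eta^2\in[\eta^2/2,\,2].
\]
So $p$ is admissible, and \eqref{eq:transfer} gives
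\begin{align*}
A(\tau_n,p)&=E\log(\hat R_n+\eta^2)-\log(1+\eta^2)+o(1),\\
D(\tau_n,p)&=E\log(\hat R_n+\eta^2)+\log E(\hat R_n+\eta^2)^{-1}+o(1).
\end{align*}
We have $0\le E\log(\hat R_n+\eta^2)-E\log\hat R_n\le\eta^2E\hat R_n^{-1}$. With \eqref{eq:hat}, this shows that $|A-\xi|\le C\eta^2$ and $D\le d+C\eta^2$ for large $n$. If $\eta_n\ge\eta$, then $\hat R_n+\eta^2\le(1+\eta)\hat R_n$, so $D\ge d-2\eta$ for large $n$. If $\eta_n<\eta$, then $p-V(\infty)\le2\eta\,s(\tau_n,p)$. In both cases $\tau_n$ is $C\eta$-good, as required.

For either sign, list the set $\{\tau_n\}$ in increasing order as $t_1<t_2<\cdots$, so that $t_{i+1}-t_i\to0$. Fix $L$ and sum \eqref{eq:step}. As $i\to\infty$, uniformly over $t_l\in[t_i,t_i+L]$,
\[
\pi(t_l)=\pi(t_i)+o(1)S(t_i),\qquad S(t_l)=S(t_i)e^{\xi(t_l-t_i)}(1+o(1)).
\]
Then \eqref{eq:V} gives
\[
\frac{V(t_l)-V(t_i)}{|\xi|S(t_i)}=\frac{e^{\xi(t_l-t_i)}-1}{\xi}+o(1).
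\]
Since $V$ is monotone and the gaps tend to zero, \eqref{eq:MDA} holds with $a(t)=|\xi|S(t_i)$ for $t_i\le t<t_{i+1}$.
\end{proof}

\subsection{Gumbel case}
A GPD with negative shape has a finite endpoint, which must lie beyond the largest excess. When that excess is large compared with $\beta$, the fitted shape cannot fall appreciably below zero, whatever the other observations look like. This is why the converse fails at $\xi=0$.

Put $m(t)=EY_t$ and $v(t)=\Var(Y_t)$. For continuous $F$, $m(t)$ is the ME function evaluated at $V(t)$. Consider the conditions that $m>0$, $v<\infty$, and
\begin{gather}
\limsup_{t\to\infty}\,v(t)/m(t)^2\le1,\label{eq:G1}\\
\liminf_{t\to\infty}P[Y_t>z\,m(t)]>0\quad\text{for every }z>0.\label{eq:G2}
\end{gather}
For the role of the coefficient of variation in the GPD likelihood of a fixed sample, see \cite{CD}.

\begin{theorem}\label{thm:gumbel}
Let $F$ be any distribution, and let $0$ be interior to $I$.
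\begin{enumerate}[\rm(a)]
\item $\PP[\Omega_n(0,\epsilon)]\to1$ for every $\epsilon>0$ and every intermediate sequence if and only if \eqref{eq:G1} and \eqref{eq:G2} hold.
\item In that case $Y_t/\sqrt{v(t)}\Rightarrow T$ as $t\to\infty$ outside a set of density zero.
\item If $V$ is concave and \eqref{eq:G2} holds, then $\hat\xi_n\to0$ in probability for every intermediate sequence. Some such $F$ belong to no domain of attraction.
\end{enumerate}
\end{theorem}

Part (a) concerns asymptotic solutions of \eqref{eq:lik}. For convergence of the exact maximizer along all intermediate sequences it gives necessary conditions, which we do not claim to be sufficient in general.

\begin{proof}
We begin with some identities, valid when $v<\infty$. The functions $\mu(t)=EV(t+T)=V(t)+m(t)$ and $v(t)$ are locally absolutely continuous, with
\begin{equation}\label{eq:ode}
\mu'=m,\qquad v'=v-m^2 .
\end{equation}
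Let $t'=t+h\ge t$ and $u=V(t')-V(t)$, and suppose $m(t')>0$. Since $Y_t\le u+Y_{t'}$, and by conditioning on $T>h$, we have
\begin{equation}\label{eq:back}
m(t)\ge e^{-h}(u+m(t')),\qquad 1+\frac{v(t)}{m(t)^2}\le e^{2h}\Big(1+\frac{v(t')}{m(t')^2}\Big).
\end{equation}
Under \eqref{eq:G1} we have $v'\le v/4$ for large $t$, so \eqref{eq:ode} gives $\int_t^{t+r}m^2\le4e^{r/4}v(t)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:UI}
\begin{gathered}
\int_t^{t+r}m\le Ce^{r/4}\sqrt{v(t)},\\
V(t+r)-V(t)\le m(t)+\int_t^{t+r}m\le Ce^{r/4}m(t).
\end{gathered}
\end{equation}

\emph{Sufficiency in} (a). Along a typical sequence let $Z_n=\hat Y_n/m(\tau_n)$. By \eqref{eq:UI} and \eqref{eq:transfer}, $EZ_n\to1$, and along a subsequence $EZ_n^2\to\rho\le2$. If $\rho=2$, then $(0,m(\tau_n))$ is eventually a $(0,\epsilon)$-solution.

Let $\rho<2$. By \eqref{eq:G2}, $\max Z_n\to\infty$. As $\gamma$ decreases from $0$ to $-1/\max Z_n$, the mean $E\varphi_1(Z_n)$ increases continuously from $EZ_n^2/2<1$ to $\infty$. Choose $\gamma_n$ where it equals $1$. Then $\gamma_n\to0$, and \eqref{eq:trunc} with large $z_0$ gives $E\varphi_0(Z_n)\to1$. So $(\gamma_n,m(\tau_n))$ is eventually a $(0,\epsilon)$-solution.

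\emph{Necessity of} \eqref{eq:G1}. Take $k_n=\lfloor\sqrt n\rfloor$ and the sequence of Lemma \ref{lem:growth}. Since $\alpha<1/2$, $v$ is finite and the squares of $Z_n=\hat Y_n/\beta_n$ are uniformly integrable. The approximate likelihood equations and \eqref{eq:trunc} give $EZ_n\to1$ and $\limsup EZ_n^2\le2$. By \eqref{eq:transfer}, condition \eqref{eq:G1} holds along $\tau_n$. By \eqref{eq:back} it holds in full.

\emph{Necessity of} \eqref{eq:G2}. If \eqref{eq:G2} fails, there are $z$, $\theta_l\to\infty$ and $L_l\to\infty$ with
\begin{equation}\label{eq:cap}
V(\theta_l+L_l)-V(\theta_l)\le z\,m(\theta_l).
\end{equation}
We first arrange that in addition
\begin{equation}\label{eq:strict}
\limsup_{l\to\infty}v(\theta_l)/m(\theta_l)^2<1 .
\end{equation}
If no subsequence satisfies \eqref{eq:strict}, then $v(\theta_l)\sim m(\theta_l)^2$. By Helly's theorem we may assume that $(V(\theta_l+\cdot)-V(\theta_l))/m(\theta_l)$ converges almost everywhere to a bounded monotone function $f$. By \eqref{eq:UI}, $v(\theta_l+r)/v(\theta_l)\to\Var f(r+T)$, and this is less than $1/2$ for some $r=r_0$.

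So for large $l$ there is a first $r_l<r_0$ with $v(\theta_l+r_l)=v(\theta_l)/2$. By \eqref{eq:ode}, the integral of $m^2/v-1$ over $[\theta_l,\theta_l+r_l]$ is $\log2$. At some point $\theta_l'$ of this interval we therefore have $m^2/v\ge1+r_0^{-1}\log2$, and hence also $m(\theta_l')^2\ge v(\theta_l)/2$. The points $\theta_l'$ satisfy \eqref{eq:strict} and, with new $z$ and $L_l$, also \eqref{eq:cap}. Rename them $\theta_l$.

Choose integers $\kappa_l\to\infty$ with $\log\kappa_l\le L_l/2$. Put $h_l=\kappa_l^{-1/4}$ and $n_l=\lfloor\kappa_le^{\theta_l-h_l}\rfloor$, and pass to a subsequence on which $n_l$ strictly increases. Set $k_{n_l}=\kappa_l$, and $k_n=\lfloor\sqrt n\rfloor$ for other $n$. This sequence is intermediate. For $n=n_l$, with probability tending to one,
\[
\theta_l-2h_l\le\tau_n\le\theta_l,\qquad\max\hat T_n\le L_l .
\]
Take a typical sequence along $n_l$ with these properties and with $(0,\epsilon_n)$-solutions $(\gamma_n,\beta_n)$, where $\epsilon_n\to0$.

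By \eqref{eq:cap} and \eqref{eq:back}, $\hat Y_n\le Cm(\tau_n)$. By \eqref{eq:transfer}, \eqref{eq:UI}, \eqref{eq:back} and \eqref{eq:strict},
\[
E\hat Y_n\sim m(\tau_n),\qquad\limsup E\hat Y_n^2/(E\hat Y_n)^2<2 .
\]
In particular $P[\hat Y_n>m(\tau_n)/2]\ge c$, so Lemma \ref{lem:scale} gives $m(\tau_n)\le C\beta_n$. Thus $Z_n=\hat Y_n/\beta_n$ is uniformly bounded. The approximate likelihood equations then give $EZ_n\to1$ and $EZ_n^2\to2$, a contradiction.

\emph{Proof of} (b). By \eqref{eq:G2}, $v(t)>0$ for large $t$, and for each $z>1$ there is $L$ with $V(t+L)-V(t)\ge z\,m(t)$ for large $t$. By \eqref{eq:UI}, the function $U(t)=\int_t^{t+L}m$ satisfies
\[
(z-1)m(t)\le U(t)\le Ce^{L/4}\sqrt{v(t)}.
\]
Hence $U'\ge-m\ge-U/(z-1)$, and so $\liminf t^{-1}\log v(t)\ge-2/(z-1)$. Since $z$ is arbitrary, this lower limit is nonnegative.

The positive part of $(\log v)'=1-m^2/v$ tends to zero by \eqref{eq:G1}. Therefore $|1-m^2/v|$ tends to zero in Ces\`aro mean. By a diagonal argument, as $t\to\infty$ outside a set of density zero, $\int_{t-1}^{t+L}|1-m^2/v|\to0$ for every $L$. Along such $t$, on $r\ge-1$, we have $v(t+r)/v(t)\to1$ locally uniformly and $m(t+r)/\sqrt{v(t)}\to1$ locally in $L^1$. So
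\[
\frac{V(t+r)-\mu(t)}{\sqrt{v(t)}}=\frac{\int_t^{t+r}m-m(t+r)}{\sqrt{v(t)}}\to r-1
\]
locally in $L^1$, and by monotonicity for each $r>-1$. Subtracting the value at $r=0$ proves (b).

\emph{Proof of} (c). For concave $V$, the functions $f_t(r)=(V(t+r)-V(t))/m(t)$ are concave with $Ef_t(T)=1$. Inequality \eqref{eq:cx}, which does not need unboundedness, gives \eqref{eq:G1} and hence \eqref{eq:UI}. Along a typical sequence, a subsequence of $f_{\tau_n}$ converges locally uniformly on $(0,\infty)$ to a concave $f$ with $Ef(T)=1$. By \eqref{eq:G2}, $f$ is unbounded. Lemma \ref{lem:wald}(b), applied to $f_{\tau_n}(\hat T_n)$, gives $\hat\xi_n\to0$.

For an example let $V(t)=\int_0^tw$, where $w=1$ on $[0,4)$ and $w=2^{-j}$ on $[4^j,4^{j+1})$ for $j\ge1$. Then $V$ is concave, and $F$ is piecewise exponential with a hazard rate that doubles at each point $V(4^j)$. We have $m(t)\le w(t)$, and $Y_t\ge Tw(t)/2$ on $\{T\le t\}$. So \eqref{eq:G2} holds. On the other hand,
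\[
\frac{V(t+2)-V(t+1)}{V(t+1)-V(t)}
\]
equals $1/2$ at $t=4^j-1$ and $1$ at $t=4^j$. Under \eqref{eq:MDA}, with any real index, this ratio would converge. So $F$ is in no domain of attraction.
\end{proof}

\begin{remark}
Theorem \ref{thm:ineq} also fails if $J$ is a neighborhood of $0$. Let $f(r)=\min\{r,(1+r)/2\}$ and $x_i=f(\log((k+1)/i))$. Lemma \ref{lem:wald}(b), applied after rescaling along sequences with $j/k\to\lambda>0$, shows that the ML estimates satisfy $k^{-1}\max_jj\delta_j\to0$ and $\xi_k\to0$. The left side of \eqref{eq:ineq} does not tend to zero, because $f(T)$ is not exponential. For these data the empirical ME function converges to $\max\{1-e^{u-1}/2,\,1/2\}$, $u\ge0$, which is not linear. So the ME plot detects a departure from the model that the stability plot misses.
\end{remark}

\end{document}
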